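\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Da}{{}_0^C\!D_t^\alpha}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\abs}{\operatorname{abs}}

\begin{document}

\title{\textbf{Nonoscillation and Resonant Orders for Fractional-order Implicit Projection Neural Networks under a Circle Criterion}}
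\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent\textbf{Abstract.} We ask whether a trajectory of a stable fractional-order implicit projection neural network can activate and release its constraints for ever. We work with Caputo systems of order $\alpha\in(0,1)$ in $\R^N$ whose right-hand side is continuous and piecewise affine and satisfies an incremental circle criterion near an equilibrium point. The equilibrium point may be arbitrarily degenerate. We prove that a trajectory converging to it can cross a hyperplane at arbitrarily large times only if $\alpha=1/q$ for an integer $q\le N/2$. For each of these orders we construct a network that satisfies the criterion globally and switches for ever. Under a spectral radius condition, which follows from the stability conditions of Wu, Li and Huang for interval networks, no order in $(0,1)$ is exceptional: the active constraints are eventually constant, every neuron is eventually monotone, and any two trajectories are eventually ordered in each coordinate. These three conclusions fail for $\alpha=1$.

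\medskip
\noindent\textbf{Key Words and Phrases:} Implicit projection neural networks, Caputo derivative, mode switching, nonoscillation, unique continuation at infinity.

\noindent\hrulefill

\section{Introduction}

We study the long-time behavior of the fractional-order interval implicit projection neural network (FIIPNN)
\begin{equation}\label{net}
\left\{\begin{array}{l}
\Da z(t)=P_{Hz(t)+K}\,[z(t)-Mz(t)-c]-z(t),\quad t\ge0,\\
z(0)=z_0\in\R^N.
\end{array}\right.
\end{equation}
Here $\Da$ denotes the Caputo derivative of order $\alpha\in(0,1)$, $K=\prod_{i=1}^N[k_i^-,k_i^+]$ is a box, $H$ is a real matrix, $P$ is the Euclidean projection, $c\in\R^N$, and $M$ is a constant matrix from an interval family $M_I=\{M\mid\underline M\le M\le\overline M\}$. Several known models have this form.
\begin{itemize}
\item[(i)] If $H$ has two diagonal blocks and $M=\left(\begin{smallmatrix}\rho A&\rho A^*\\ \lambda B^*&\lambda B\end{smallmatrix}\right)$, then \eqref{net} is the system of Wu, Li and Huang \cite{WLH} under their assumption (A$_1$).
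\item[(ii)] If $H=0$, then \eqref{net} gives the box-constrained networks of \cite{WZH} and, for a single matrix $M$, those of \cite{WZ}.
\item[(iii)] If $H=0$ and $\alpha$ is replaced by $1$, then \eqref{net} is an affine version of the traffic tatonnement model of Friesz et al.\ \cite{FBMT}.
\end{itemize}

With $W=I-H-M$, the network reads
\begin{equation}\label{sys}
\Da z(t)=f(z(t)),\qquad z(0)=z_0,
\end{equation}
where $f(z)=-z+Hz+P_K[Wz-c]$. We call the list of signs of the $2N$ numbers $(Wz(t)-c)_i-k_i^\pm$ the \emph{mode} at time $t$. It records which bounds are active. In a traffic model, it tells which routes are being emptied or filled to capacity.

It is shown in \cite{WLH} that a diagonal dominance condition makes \eqref{net} globally Mittag-Leffler stable; see \cite{LWH} for criteria based on quadratic Lyapunov functions. Such results say that the state settles. Our question is whether the mode settles too. This is clear if the equilibrium point lies on no switching hyperplane, which corresponds to the nondegeneracy assumption used to identify active constraints in optimization \cite{BM}. Without that assumption, the answer for $\alpha=1$ is negative.

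\begin{example}\label{ex1}
Let $c=0$, $K=[-1,1]^2\times[0,1]$ and
\[
H=\begin{pmatrix}0&1/2&0\\-1/2&0&0\\0&0&1/4\end{pmatrix},\qquad
M=M^0=\begin{pmatrix}1&-1/2&0\\1/2&1&0\\-1/4&0&3/4\end{pmatrix}.
\]
These data satisfy (A$_1$)--(A$_4$) of \cite{WLH} with unit weights, and
\[
f(z)=\left(-z_1+\tfrac12z_2,\ -\tfrac12z_1-z_2,\ -\tfrac34z_3+P_{[0,1]}[\tfrac14z_1]\right)^\top .
\]
For $\alpha=1$ and $z_0=(0,1,0)^\top$ we have $z_1(t)=e^{-t}\sin(t/2)$. The lower bound of the third neuron is therefore activated and released infinitely often.
\end{example}

For integer-order piecewise affine systems, the number of switchings on bounded intervals is studied in \cite{CPS,Shen}. The closest results for Caputo equations concern lower bounds on decay. Cong, Tuan and Trinh \cite[Theorem 6]{CTT} prove that the full state of a Lipschitz system cannot approach an equilibrium point at a rate $t^{-\beta}$ with $\beta>\alpha$, unless it starts there. Sakamoto and Yamamoto \cite{SY} exclude decay faster than every power for linear diffusion equations. Oscillation of forced equations is treated in \cite{TT}. None of these results determines the sign of one switching function. The term of order $t^{-\alpha}$, and every later term of the asymptotic expansion, may be tangent to a switching hyperplane. The mode is then decided by a quantity smaller than every power of $t$, and each switching acts back on that quantity through the memory. To our knowledge, this problem has not been considered before.

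We solve it for all continuous piecewise affine $f$ that satisfy the incremental circle criterion (C$_2$) of Section 3 near the limit point. The answer depends on the arithmetic of $\alpha$. In dimension $N$, perpetual switching occurs for some system of this class if and only if
\[
\alpha\in\left\{\tfrac1q\ \middle|\ q\text{ is an integer and }2\le q\le N/2\right\}
\]
(Theorem \ref{main} with $\vartheta=\alpha\pi/2$). The conditions of \cite{WLH} give the criterion on a half-plane, and this removes the exceptional orders (Corollary \ref{cor1}). In particular, the oscillation in Example \ref{ex1} eventually stops for every $\alpha<1$ and every initial value.

The proof has three steps. We first expand the trajectory to all orders at infinity. We then show that the components which the expansion does not see decay exponentially; this is the main estimate. Their Laplace transforms are then single-valued around $s=0$, so we may replace $s^\alpha$ by any of its other values. The small gain method that we use goes back to Zames \cite{Zames}. Comparison of the branches of $s^\alpha$ is used in linear inverse source problems \cite{JK}, where the source is known in advance to vanish for large times. The link between linear equations of order $1/q$ and ordinary differential equations is classical \cite{MR}.

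Section 2 collects notation and three lemmas. The three steps occupy the three parts of Section 3. Section 4 contains the networks that switch for ever and an interval example.

\section{Preliminaries}

We write $I^\alpha h(t)=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}h(s)\,ds$ and $E_{\alpha,\beta}(x)=\sum_{k\ge0}x^k/\Gamma(\alpha k+\beta)$. A solution of \eqref{sys} is a continuous function with $z=z_0+I^\alpha f(z)$. For Lipschitz $f$ it exists on $[0,\infty)$ and is unique \cite{Die}. Put
\[
S_\vartheta=\{\zeta\in\C\setminus\{0\}\mid|\arg\zeta|\le\vartheta\}\cup\{0\}.
\]
A Euclidean norm is a norm given by an inner product, and it is extended to $\C^N$ in the usual way. The symbol $\|\cdot\|_2$ denotes an $L^2$ norm, and $\widehat h(\omega)=\int e^{-i\omega t}h(t)\,dt$. Functions on $[0,\infty)$ are extended by zero.

\begin{definition}
A continuous map $f:\R^N\to\R^N$ is \emph{piecewise affine} if there are finitely many hyperplanes such that $f$ is affine on each component of the complement of their union. These components are called \emph{chambers}.
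\end{definition}

Such a map is Lipschitz, and the right-hand side of \eqref{net} is an example.

\begin{definition}
A solution $z$ is \emph{nonoscillatory} if, for every affine function $\ell:\R^N\to\R$, the sign $\operatorname{sgn}\ell(z(t))\in\{-1,0,1\}$ is constant for large $t$. A function is \emph{flat} if it is $O(t^{-\nu})$ as $t\to\infty$ for every $\nu$.
\end{definition}

\begin{lemma}\label{ML}
Let $J$ be a real matrix with no eigenvalue in $S_{\alpha\pi/2}$. Put $E_J(t)=E_{\alpha,1}(Jt^\alpha)$ and $G_J(t)=t^{\alpha-1}E_{\alpha,\alpha}(Jt^\alpha)$.
\begin{itemize}
\item[(a)] For continuous $h$, the solution of $z=z_0+I^\alpha(Jz+h)$ is $z=E_Jz_0+G_J*h$.
\item[(b)] As $t\to\infty$, uniformly in some sector around the positive axis,
\[
E_J(t)\sim-\sum_{k\ge1}\frac{J^{-k}t^{-k\alpha}}{\Gamma(1-k\alpha)},\qquad
G_J(t)\sim-\sum_{k\ge1}\frac{J^{-k-1}t^{-1-k\alpha}}{\Gamma(-k\alpha)}.
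\]
\item[(c)] $G_J\in L^r(0,\infty)$ for $1\le r<1/(1-\alpha)$, and its Laplace transform is $(s^\alpha-J)^{-1}$ for $\re s\ge0$.
\end{itemize}
\end{lemma}

These facts are standard \cite{Die,IP}. Part (b) follows from the scalar expansion \cite[Theorem 1.4]{IP} by Cauchy's formula on small circles around the eigenvalues.

Let $\Lambda$ be the set of positive numbers $j+k\alpha$ with integers $j,k\ge0$. A \emph{monomial} is a function $t^{-\beta}(\log t)^l$ with \emph{exponent} $\beta\in\Lambda$ and an integer $l\ge0$. Let $\cP$ be the set of finite linear combinations of monomials, with scalar, vector or matrix coefficients. Each nonzero element of $\cP$ has a leading term at infinity. Since $\Lambda$ is locally finite, there is no infinite sequence of monomials with bounded exponents such that $m_{n+1}=o(m_n)$ for all $n$. For $\gamma\ge0$, let $\cO_\gamma$ be the set of functions $e$ such that $t^\mu e$ is square integrable near infinity for all $\mu<\gamma-\frac12$.

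\begin{lemma}\label{avg}
Let $h$ be locally integrable on $[0,\infty)$, and let $h-p\in\cO_\gamma$ for some $p\in\cP$. For every $\psi\in C^\infty[0,\frac12]$ there is $p_1\in\cP$ such that, for all $\eps>0$,
\[
\frac1t\int_0^{t/2}\psi(s/t)h(s)\,ds=p_1(t)+O(t^{-\gamma+\eps}).
\]
Each exponent of $p_1$ is an exponent of $p$ or a positive integer.
\end{lemma}

\begin{proof}
Put $e=h-p$. The Cauchy--Schwarz inequality gives $\int_t^{2t}|e|=O(t^{1-\gamma+\eps})$. Summing over dyadic intervals, we find that $\int_1^{t/2}s^je(s)\,ds$ is a constant plus $O(t^{j+1-\gamma+\eps})$. The integral of $s^jp(s)$ is elementary, so the lemma holds for $\psi(x)=x^j$.

By Taylor's formula it remains to treat the case $|\psi(x)|\le Cx^k$, where $k$ exceeds $\gamma$ and all exponents of $p$. In this case $p$ contributes $\int_0^{1/2}\psi(x)p(tx)\,dx$, which belongs to $\cP$ and has no new exponents. The contribution of $e$ is at most $Ct^{-k-1}\int_0^{t/2}s^k|e(s)|\,ds=O(t^{-\gamma+\eps})$.
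\end{proof}

The last lemma follows by induction on $k$.

\begin{lemma}\label{rec}
Let $B,C,D>0$. If $0\le a_k\le C\sum_{j<k}B^{k-j}a_j+DB^k$ for all $k\ge0$, then $a_k\le D(1+C)^kB^k$.
\end{lemma}

\section{Main results}

Fix $\alpha\in(0,1)$ and an angle $\vartheta\in[\alpha\pi/2,\pi/2]$. We use the following assumptions.
\begin{itemize}
\item[(C$_1$)] The map $f$ is piecewise affine, and $f(z^*)=0$.
\item[(C$_2$)] There are a neighborhood $\Omega$ of $z^*$, Euclidean norms $|\cdot|$ and $|\cdot|_*$, a real matrix $J_0$ and a number $\kappa\in[0,1)$ such that
\begin{align}
|f(v)-f(v')-J_0(v-v')|_*&\le\kappa|v-v'|&&(v,v'\in\Omega),\label{c1}\\
|(\zeta-J_0)v|_*&\ge|v|&&(v\in\C^N,\ \zeta\in S_\vartheta).\label{c2}
\end{align}
\item[(C$_3$)] The function $z$ solves \eqref{sys}, and $z(t)\in\Omega$ for all large $t$.
\end{itemize}

Assumption (C$_2$) is the incremental circle criterion in small gain form. It is weakest for $\vartheta=\alpha\pi/2$. For this angle and affine $f$, it is equivalent to the usual stability condition that the Jacobian has no eigenvalue in $S_{\alpha\pi/2}$. Assumption (C$_3$) holds for every solution that converges to $z^*$, and for every solution if $\Omega=\R^N$. In the proofs we translate $z^*$ to the origin.

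\begin{definition}
The order $\alpha$ is \emph{resonant} if $\alpha=1/q$ for an integer $q$ and $\vartheta<\pi/q$.
\end{definition}

For $\vartheta=\alpha\pi/2$ the resonant orders are $\frac12,\frac13,\dots$. For $\vartheta=\pi/2$ there are none.

\subsection{Asymptotic expansion of the trajectory}

Put $\phi(v)=f(v)-J_0v$ and $G=G_{J_0}$. By Lemma \ref{ML},
\begin{equation}\label{voc}
z=E_{J_0}z_0+G*\phi(z)=E_{J_0}z_0+\cF\phi(z)+\cN\phi(z),
\end{equation}
where the far and near parts of the memory are
\[
\cF h(t)=\int_0^{t/2}G(t-s)h(s)\,ds,\qquad \cN h(t)=\int_{t/2}^tG(t-s)h(s)\,ds.
\]
Plancherel's theorem and \eqref{c2} give
\begin{equation}\label{gain}
\int_0^T|G*h|^2\,dt\le\int_0^T|h|_*^2\,dt\qquad(T>0).
\end{equation}

\begin{lemma}\label{near}
Assume (C$_2$). Let $e$ and $d$ be continuous on a half-line, with $|d|_*\le\kappa|e|$ and $e=\cN d+O(t^{-\nu})$. Then $t^\mu e$ is square integrable and bounded near infinity for every $\mu<\nu-\frac12$.
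\end{lemma}

\begin{proof}
Let $g(t)=\|G(t)\|$. Take $\tau$ large and $T>\tau$, and put $h(s)=s^\mu d(s)\mathbf 1_{[\tau,T]}(s)$. For $\tau\le t\le T$,
\[
t^\mu\cN d(t)=G*h(t)+\int_\tau^tG(t-s)\left[(t/s)^\mu\mathbf 1_{s>t/2}-1\right]h(s)\,ds+r_\tau(t).
\]
The term $r_\tau$ comes from $s<\tau$. It is bounded, independent of $T$, and zero for $t>2\tau$. The bracket has modulus at most $C_\mu\min\{1,(t-s)/\tau\}$. By Young's inequality, the integral operator has $L^2$ norm at most
\[
\delta_\tau=C\int_0^\infty g(r)\min\{1,r/\tau\}\,dr,
\]
and $\delta_\tau\to0$ as $\tau\to\infty$. Fix $\tau$ with $\kappa(1+\delta_\tau)<1$. By \eqref{gain},
\[
\|t^\mu e\|_{L^2(\tau,T)}\le\kappa(1+\delta_\tau)\|t^\mu e\|_{L^2(\tau,T)}+C,
\]
with $C$ independent of $T$. Hence $e_1=t^\mu|e|\mathbf 1_{t\ge\tau}$ belongs to $L^2$.

The hypotheses also give $e_1\le C+C\,g*e_1$. Since $g\in L^1$, iteration yields $e_1\le C_n+C^ng^{*n}*e_1$. For large $n$ we have $g^{*n}\in L^2$, by Lemma \ref{ML}(c) and Young's inequality. Thus $e_1$ is bounded.
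\end{proof}

\begin{theorem}\label{expand}
Assume (C$_1$)--(C$_3$). For every $\nu$ there is $p\in\cP$ with $z(t)=z^*+p(t)+O(t^{-\nu})$. In particular $z(t)\to z^*$, and every linear form in $z(t)-z^*$ is either flat or asymptotic to a nonzero multiple of a monomial.
\end{theorem}

\begin{proof}
By \eqref{c1}, \eqref{voc} and \eqref{gain}, we have $\|z\|_{L^2(0,T)}\le C\sqrt T+\kappa\|z\|_{L^2(0,T)}$ for $T\ge1$. Hence $z\in\cO_0$. Suppose that $z\in\cP+\cO_\gamma$, and put $\nu=\gamma+\alpha/2$. We shall find $p\in\cP$ such that $z-p\in\cO_\nu$ and $z-p=O(t^{1-\nu})$. The theorem then follows by induction.

If $p\in\cP$, then each affine function of $p(t)$ has an eventual sign, so $p(t)$ eventually stays in the closure of one chamber. Since $p(t)\to0$ and $\phi(0)=0$, the function $\phi(p)$ coincides for large $t$ with an element of $\cP$. As $\phi$ is Lipschitz, it follows that $\phi(z)\in\cP+\cO_\gamma$.

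Expand $G$ by Lemma \ref{ML}(b) with remainder $O(t^{-1-\alpha-\gamma})$, and apply Lemma \ref{avg} with $h=\phi(z)$ and $\psi(x)=(1-x)^{-1-k\alpha}$, $k\ge1$. This gives $\cF\phi(z)\in\cP+O(t^{-\nu})$. By \eqref{voc} there is $b\in\cP$ with
\begin{equation}\label{zb}
z=b+\cN\phi(z)+O(t^{-\nu}).
\end{equation}

For a monomial $m=t^{-\beta}(\log t)^l$, write $\cN m(t)=\int_0^{t/2}G(s)m(t-s)\,ds$. Apply Lemma \ref{avg} with $h=G$ and $\psi(x)=(1-x)^{-\beta}\log^i(1-x)$, $i\le l$. It shows that $\cN m$ has an expansion to every order, with exponents $\beta+k\alpha$ and $\beta+j$, where $j,k\ge0$. Consequently the residual
\[
\operatorname{Res}(p)=b+\cN\phi(p)-p
\]
belongs to $\cP+O(t^{-\nu})$ for every $p\in\cP$.

Suppose that $\operatorname{Res}(p)$ is not $O(t^{-\nu})$. Then $\operatorname{Res}(p)=(b_0+o(1))m$ for some $b_0\ne0$ and some monomial $m$ with $t^{-\nu}=o(m)$. For $v\in\R^N$, the difference $\phi(p+vm)-\phi(p)$ lies eventually in $\cP$ and is $O(m)$. It therefore equals $(\chi(v)+o(1))m$ for some vector $\chi(v)$, and \eqref{c1} gives $|\chi(v)-\chi(v')|_*\le\kappa|v-v'|$. Dominated convergence and $\int_0^\infty G=-J_0^{-1}$ give
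\[
\operatorname{Res}(p+vm)=\left(b_0-J_0^{-1}\chi(v)-v+o(1)\right)m.
\]
By \eqref{c2} with $\zeta=0$, the map $v\mapsto b_0-J_0^{-1}\chi(v)$ is a contraction. At its fixed point, $\operatorname{Res}(p+vm)=o(m)$.

Start from $p=0$ and repeat this correction. The leading monomials decrease strictly and have exponents at most $\nu$, so the process ends with $\operatorname{Res}(p)=O(t^{-\nu})$. By \eqref{zb}, Lemma \ref{near} applies to $e=z-p$ and $d=\phi(z)-\phi(p)$. This completes the induction.
\end{proof}

\subsection{Exponential decay of the flat components}

Assume (C$_1$)--(C$_3$). Let $\ell_1,\dots,\ell_d$ be nonzero linear forms whose kernels include all hyperplanes of $f$ through the origin. Any further form that we wish to study may be added to the list. For each chamber $\sigma$ of these kernels there is a matrix $J_\sigma$ such that $f(v)=J_\sigma v$ for small $v\in\overline\sigma$. By \eqref{c1} and \eqref{c2},
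\begin{equation}\label{Js}
|(J_\sigma-J_0)v|_*\le\kappa|v|,\qquad|(\zeta-J_\sigma)v|_*\ge(1-\kappa)|v|\qquad(v\in\C^N,\ \zeta\in S_\vartheta).
\end{equation}
Call $\ell_i$ flat if $\ell_i(z(t))$ is flat. Let $L$ be the common kernel of the flat forms, with $L=\R^N$ if there are none. Let $\Pi$ be the orthogonal projection onto $L^\perp$ for the norm $|\cdot|$, and put
\[
y(t)=\Pi z(t).
\]
Then $y$ is flat, and $\ell_i(z)=\ell_i(y)$ for each flat $\ell_i$. By Theorem \ref{expand}, the other forms have eventual nonzero signs. Let $\cU$ be the open cone on which they have these signs.

For large $t$, both $z(t)$ and $z(t)-y(t)$ lie in $\cU$. Thus $\cU\cap L$ is a nonempty open cone in $L$. It is contained in $\overline\sigma$ for every chamber $\sigma\subset\cU$, because $\overline\sigma$ is described by the corresponding weak inequalities. Hence all matrices $J_\sigma$ with $\sigma\subset\cU$ agree on $L$. Fix one of them, call it $J$, and put $u=f(z)-Jz$. There is $t_0>0$ such that the closed sets
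\[
T_\sigma=\{t\ge t_0\mid z(t)\in\overline\sigma\},\qquad\sigma\subset\cU,
\]
cover $[t_0,\infty)$, and
\begin{equation}\label{uy}
u(t)=(J_\sigma-J)y(t)\quad(t\in T_\sigma),\qquad J_\sigma-J=(J_\sigma-J)\Pi.
\end{equation}
In particular $u$ is flat.

Put $R(\zeta)=(\zeta-J)^{-1}$. By \eqref{Js}, there are $\theta\in(0,\pi/2)$ and $\eps_0\in(0,1)$ such that
\begin{equation}\label{Rb}
\|R(\zeta)\|\le\frac{C}{1+|\zeta|}\qquad\text{if }\zeta\in S_{\vartheta+\theta}\text{ or }|\zeta|\le\eps_0^\alpha.
\end{equation}
The Laplace transforms $Y$ and $U$ of $y$ and $u$ satisfy
\begin{equation}\label{lap}
Y(s)=\Pi R(\zeta)\left(U(s)+\frac\zeta s z_0\right),\qquad\zeta=s^\alpha,
\end{equation}
for $\re s\ge0$, $s\ne0$, with the principal value of the power.

The next lemma allows us to choose $\zeta$ freely at each frequency.

\begin{lemma}\label{coer}
There is a constant $C$ such that, for every continuous $w:[0,\infty)\to\C$ with $wy\in L^2$ and every measurable $\zeta:\R\to S_\vartheta$,
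\[
\|wy\|_2+\|wu\|_2\le C\left(\|\widehat{wy}-\Pi R(\zeta)\widehat{wu}\|_2+\|w\|_{L^2(0,t_0)}\right).
\]
\end{lemma}

\begin{proof}
Put $y_1=wy\mathbf 1_{t\ge t_0}$ and $u_1=wu\mathbf 1_{t\ge t_0}$. Define $v\in L^2(\R,\C^N)$ by $\widehat v=R(\zeta)\widehat{u_1}$. Then $(\zeta-J_0)\widehat v$ is the Fourier transform of $(J-J_0)v+u_1$. By \eqref{c2} and Plancherel's theorem,
\[
\int|v|^2\,dt\le\int|(J-J_0)v+u_1|_*^2\,dt.
\]
For $t\in T_\sigma$, \eqref{uy} gives
\[
(J-J_0)v+u_1=(J_\sigma-J_0)v+(J_\sigma-J)(y_1-\Pi v).
\]
For $t<t_0$ the same identity holds with $J_\sigma=J$. By \eqref{Js}, we obtain $\|v\|_2\le\kappa\|v\|_2+2\kappa\|y_1-\Pi v\|_2$. Therefore
\[
\|y_1\|_2\le\frac{1+\kappa}{1-\kappa}\|y_1-\Pi v\|_2,\qquad\|u_1\|_2\le C\|y_1\|_2.
\]
The Fourier transform of $y_1-\Pi v$ is $\widehat{y_1}-\Pi R(\zeta)\widehat{u_1}$. Since $R$ is bounded on $S_\vartheta$, restoring the interval $[0,t_0]$ changes each norm by at most $C\|w\|_{L^2(0,t_0)}$.
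\end{proof}

\begin{theorem}\label{expo}
Assume (C$_1$)--(C$_3$). Then $e^{\eta t}y\in L^2(0,\infty)$ for some $\eta>0$.
\end{theorem}

\begin{proof}
Put $a_k=(\|t^ky\|_2+\|t^ku\|_2)/k!$. These numbers are finite, and all derivatives of $\widehat y$ and $\widehat u$ are bounded and square integrable. It suffices to prove that $a_k$ grows at most geometrically, since $\|e^{\eta t}y\|_2\le\sum_k\eta^ka_k$.

For $\omega>0$, equation \eqref{lap} reads $\widehat y=\Phi\widehat u+\Psi$, where
\[
\Phi(\omega)=\Pi R(e^{i\alpha\pi/2}\omega^\alpha),\qquad\Psi(\omega)=e^{i(\alpha-1)\pi/2}\omega^{\alpha-1}\Phi(\omega)z_0.
\]
Apply Lemma \ref{coer} with $w=(-it)^k/k!$ and $\zeta=(i\omega)^\alpha$. Negative and positive frequencies contribute equally, by complex conjugation. Hence
\begin{equation}\label{ak}
a_k\le\frac C{k!}\left\|\widehat y^{(k)}-\Phi\widehat u^{(k)}\right\|_{L^2(0,\infty)}+C.
\end{equation}
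In this proof, $C$ is independent of $k$ and of the parameter $\eps\in(0,\eps_0)$ introduced next.

\emph{Step 1: separation of the branch point.} By \eqref{Rb}, $\Phi$ and $\Psi$ are holomorphic in the sector $|\arg\omega|<\theta$ and in the disc $|\omega|<\eps_0$ slit along the negative axis. Their jumps across the slit are
\[
\Delta(\xi)=\frac{\Phi(\xi e^{-i\pi})-\Phi(\xi e^{i\pi})}{2\pi i}=\sum_{n\ge1}\Delta_n\xi^{n\alpha},\qquad
\widetilde\Delta(\xi)=\frac{\Psi(\xi e^{-i\pi})-\Psi(\xi e^{i\pi})}{2\pi i}=\sum_{n\ge1}\widetilde\Delta_n\xi^{n\alpha-1}.
\]
Both series converge absolutely at $\xi=\eps_0$. Define
\[
\Phi_\eps(\omega)=\Phi(\omega)-\int_0^\eps\frac{\Delta(\xi)}{\omega+\xi}\,d\xi,\qquad
\Psi_\eps(\omega)=\Psi(\omega)-\int_0^\eps\frac{\widetilde\Delta(\xi)}{\omega+\xi}\,d\xi.
\]
Cauchy's formula on a keyhole contour shows that, for $|\omega|<\eps$, these are the Cauchy integrals of $\Phi$ and $\Psi$ over the circle of radius $\eps$. They are therefore holomorphic in the whole disc $|\omega|<\eps$, as well as in the sector. So there is $\delta=\delta(\eps)\in(0,\eps)$ such that, on the closed $\delta$-neighborhood of $[0,\infty)$, both are holomorphic and satisfy $\|\Phi_\eps\|\le C_\eps$ and $|\Psi_\eps|\le C_\eps/(1+|\omega|)$.

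\emph{Step 2: differentiation.} Let $k\ge1$ and $u_j=\widehat u^{(j)}(0)/j!$. We claim that
\begin{equation}\label{leib}
\frac{d^k}{d\omega^k}\frac{\widehat u(\omega)}{\omega+\xi}
=\frac{\widehat u^{(k)}(\omega)}{\omega+\xi}-(\mathcal K_\xi\widehat u^{(k)})(\omega)
+\frac{(-1)^kk!}{(\omega+\xi)^{k+1}}\sum_{j<k}u_j(-\xi)^j,
\end{equation}
where
\[
(\mathcal K_\xi h)(\omega)=k\int_0^\omega\frac{(x+\xi)^{k-1}}{(\omega+\xi)^{k+1}}h(x)\,dx.
\]
Indeed, by Leibniz's rule the left side of \eqref{leib} equals
\[
\frac{\widehat u^{(k)}(\omega)}{\omega+\xi}+\frac{(-1)^kk!}{(\omega+\xi)^{k+1}}\sum_{j<k}\frac{\widehat u^{(j)}(\omega)}{j!}(-\xi-\omega)^j.
\]
The derivative of the last sum in $\omega$ is $\widehat u^{(k)}(\omega)(-\xi-\omega)^{k-1}/(k-1)!$. Integrating it from $0$ proves \eqref{leib}.

It follows that $\widehat y^{(k)}-\Phi\widehat u^{(k)}=F_1+F_2+F_3$ on $(0,\infty)$, where
\begin{gather*}
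F_1=\sum_{j<k}\binom kj\Phi_\eps^{(k-j)}\widehat u^{(j)}+\Psi_\eps^{(k)},\qquad
F_2=-\int_0^\eps\Delta(\xi)\,\mathcal K_\xi\widehat u^{(k)}\,d\xi,\\
F_3=(-1)^kk!\int_0^\eps\frac{d_k(\xi)}{(\omega+\xi)^{k+1}}\,d\xi,\qquad
d_k(\xi)=\Delta(\xi)\sum_{j<k}u_j(-\xi)^j+\widetilde\Delta(\xi).
\end{gather*}
By Cauchy's estimates, $F_1$ is bounded and
\begin{equation}\label{F1}
\|F_1\|_2/k!\le C_\eps\Big(\sum_{j<k}\delta^{j-k}a_j+\delta^{-k}\Big).
\end{equation}
The integral of the kernel of $\mathcal K_\xi$ in either variable is at most $1/\xi$. By Schur's test, $\mathcal K_\xi$ has norm at most $1/\xi$ on $L^2(0,\infty)$ and on $L^\infty(0,\infty)$, for every $k$. Since $\|\Delta(\xi)\|\le C\xi^\alpha$, the function $F_2$ is bounded and
\begin{equation}\label{F2}
\|F_2\|_2/k!\le C\eps^\alpha a_k.
\end{equation}

\emph{Step 3: cancellation.} The function $F_3$ is bounded, because all the other terms are. Now $d_k$ is an absolutely convergent series of powers $\xi^\beta$, with exponents in a locally finite subset of $[\alpha-1,\infty)$. Collect equal powers, and suppose that the first nonzero term is $v\xi^\beta$ with $\beta<k$. Then
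\[
\lim_{\omega\downarrow0}\omega^{k-\beta}\int_0^\eps\frac{d_k(\xi)}{(\omega+\xi)^{k+1}}\,d\xi
=v\int_0^\infty\frac{x^\beta\,dx}{(1+x)^{k+1}}\ne0,
\]
which contradicts boundedness. So all terms with exponent below $k$ cancel. For the remaining terms we use $\xi^\beta\le\xi^k\eps_0^{\beta-k}$, and we obtain
\[
|d_k(\xi)|\le C\xi^k\Big(\sum_{j<k}\eps_0^{j-k}|u_j|+\eps_0^{-k}\Big).
\]
The inequality $|h(0)|^2\le2\|h\|_2\|h'\|_2$ gives $|u_j|\le C\sqrt k\,(a_j+a_{j+1})$ for $j<k$. The function $\omega\mapsto\xi^k(\omega+\xi)^{-k-1}$ has norm $((2k+1)\xi)^{-1/2}$ in $L^2(0,\infty)$, which compensates for the factor $\sqrt k$. Minkowski's inequality now yields
\begin{equation}\label{F3}
\|F_3\|_2/k!\le C\sqrt\eps\Big(\sum_{j\le k}\eps_0^{j-k}a_j+\eps_0^{-k}\Big).
\end{equation}

Insert \eqref{F1}--\eqref{F3} into \eqref{ak}. The coefficient of $a_k$ on the right is at most $C(\eps^\alpha+\sqrt\eps)$, and we fix $\eps$ so that this is at most $\frac12$. Lemma \ref{rec} with $B=1/\delta$ gives the geometric bound.
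\end{proof}

\subsection{Nonoscillation and resonant orders}

Let $\eta^*=\sup\{\eta\mid e^{\eta t}y\in L^2\}$. By Theorem \ref{expo} and \eqref{uy}, we have $0<\eta^*\le\infty$, and $Y$ and $U$ are holomorphic for $\re s>-\eta^*$. Multiply \eqref{lap} by $\det(\zeta-J)$ and substitute $s=e^x$, $\zeta=e^{\alpha x}$. Both sides become holomorphic on $\{x\in\C\mid\re e^x>-\eta^*\}$. This set is connected, since it contains a left half-plane and is invariant under translation to the left. Hence
\begin{equation}\label{all}
\begin{minipage}{0.82\textwidth}
equation \eqref{lap} holds for all $s\ne0$ with $\re s>-\eta^*$ and for \emph{every} value $\zeta$ of $s^\alpha$ that is not an eigenvalue of $J$.
\end{minipage}
\end{equation}

\begin{theorem}\label{nonres}
Assume (C$_1$)--(C$_3$), and let $\alpha$ be nonresonant. Then every linear form $\ell$ satisfies one of the following alternatives.
\begin{itemize}
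\item[(a)] $\ell(z(t)-z^*)=0$ for all large $t$. If $\alpha$ is irrational, this holds for all $t\ge0$.
\item[(b)] There are $b\ne0$ and $\beta\in\Lambda\setminus\mathbb Z$ such that $\ell(z(t)-z^*)\sim bt^{-\beta}$ and $\frac d{dt}\ell(z(t))\sim-\beta bt^{-\beta-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\ell$ is one of the $\ell_i$. We first show that $y=0$ on $[t_0,\infty)$.

Let $\alpha$ be irrational, and fix $s>0$. By \eqref{all}, equation \eqref{lap} holds for infinitely many $\zeta$, so it is an identity between rational functions of $\zeta$. Letting $\zeta\to\infty$ gives $Y(s)=\Pi z_0/s$. Thus $y$ is constant, and hence zero, on $[0,\infty)$.

Now let $\alpha=q'/q$ in lowest terms. Then $\vartheta\ge\pi/q$. For $q'\ge2$ this follows from $\vartheta\ge\alpha\pi/2$, and for $q'=1$ it is nonresonance. The $q$ values of $s^\alpha$ are equally spaced on a circle. The one with argument in $(-\pi/q,\pi/q]$, denoted by $\zeta(s)$, therefore lies in $S_\vartheta$.

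Fix $\eta_1\in(0,\eta^*)$ and put $\delta=\min\{1,\frac12\eta_1\sin\theta\}$. Let $\eta\in[\eta_1,\eta^*)$ and $s=-\eta+i\omega$. On the disc $|s'-s|\le\delta$, the branch $\zeta'=\zeta(s)(s'/s)^\alpha$ stays in $S_{\vartheta+\theta}$. By \eqref{Rb}, we have $\|R(\zeta')\|\le C$ and $|R(\zeta')\zeta'z_0/s'|\le C/|s|$ on this disc. Differentiate \eqref{lap} $k$ times at $s$ along this branch, as \eqref{all} permits. Cauchy's estimates give
\[
\frac1{k!}\left|Y^{(k)}(s)-\Pi R(\zeta(s))U^{(k)}(s)\right|
\le C\sum_{j<k}\delta^{j-k}\frac{|U^{(j)}(s)|}{j!}+\frac{C\delta^{-k}}{|s|}.
\]
Put $a_k(\eta)=(\|t^ke^{\eta t}y\|_2+\|t^ke^{\eta t}u\|_2)/k!$, which is finite. Lemma \ref{coer} with $w=(-t)^ke^{\eta t}/k!$ gives
\[
a_k(\eta)\le C\sum_{j<k}\delta^{j-k}a_j(\eta)+Ce^{\eta t_0}\delta^{-k}\qquad(k\ge0),
\]
where $C$ is independent of $k$ and $\eta$. By Lemma \ref{rec}, $a_k(\eta)\le Ce^{\eta t_0}B^k$ with $B$ independent of $\eta$. Summing the exponential series, we get $\eta^*\ge\eta+1/B$ for every $\eta\in[\eta_1,\eta^*)$. Hence $\eta^*=\infty$. The case $k=0$ now reads $\|e^{\eta(t-t_0)}y\|_2\le C$ for all $\eta\ge\eta_1$. Letting $\eta\to\infty$ shows that $y=0$ on $[t_0,\infty)$.

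This proves (a) when $\ell$ is flat. In both cases $u=0$ on $[t_0,\infty)$ by \eqref{uy}, so
\[
z(t)=E_J(t)z_0+\int_0^{t_0}G_J(t-s)u(s)\,ds\qquad(t>t_0).
\]
By Lemma \ref{ML}(b), the right side is holomorphic for large $t$ in a sector. It has there an asymptotic expansion in the powers $t^{-j-k\alpha}$ with $k\alpha\notin\mathbb Z$, and such an expansion may be differentiated term by term. If $\ell$ is not flat, its first nonzero term gives (b).
\end{proof}

At a resonant order, the flat components are governed by an ordinary differential equation. Counting its dimension completes the classification.

\begin{theorem}\label{main}
Let $\alpha\in(0,1)$, $\vartheta\in[\alpha\pi/2,\pi/2]$ and $N\ge1$. The following statements are equivalent.
\begin{itemize}
\item[(i)] Whenever (C$_1$)--(C$_3$) hold in $\R^N$, the solution $z$ is nonoscillatory.
\item[(ii)] Whenever a network \eqref{net} in $\R^N$ satisfies (C$_1$) and (C$_2$) with $\Omega=\R^N$, the mode of each trajectory is eventually constant.
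\item[(iii)] Either $\alpha$ is nonresonant or $N<2/\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Example \ref{ex2} below shows that (ii) implies (iii). Assume (iii). An affine function that does not vanish at $z^*=0$ has an eventual sign along $z$, and so does a linear form that is not flat. By Theorem \ref{nonres}, it remains to consider a flat form $\ell=\ell_i$ when $\alpha=1/q$ and $N<2q$.

Define $X\in C^1([0,\infty),\R^N)$ by
\[
X'=J^qX+u,\qquad X(0)=J^{1-q}z_0.
\]
For large $\re s$, its Laplace transform is $X(0)/s+V(s)$, where $V(s)=(s-J^q)^{-1}(U(s)+Jz_0/s)$. If $\zeta^q=s$, then
\[
R(\zeta)=\sum_{k=0}^{q-1}\zeta^{q-1-k}J^k(s-J^q)^{-1},\qquad\zeta R(\zeta)=I+R(\zeta)J.
\]
Thus, for $\re s>0$ outside the spectrum of $J^q$, \eqref{all} gives
\[
Y(s)-\Pi z_0/s=\sum_{k=0}^{q-1}\zeta^{q-1-k}\,\Pi J^kV(s)
\]
for all $q$ roots $\zeta$. Comparing coefficients, we find that $\Pi J^kV=0$ for $0\le k\le q-2$ and $\Pi J^{q-1}V=Y-\Pi z_0/s$. Since $sV(s)\to-X(0)$ as $s\downarrow0$, we also have $\Pi J^kX(0)=0$ for $0\le k\le q-2$. Inverting the Laplace transform gives
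\begin{equation}\label{hidden}
\Pi J^kX(t)=0\quad(0\le k\le q-2),\qquad\Pi J^{q-1}X(t)=y(t).
\end{equation}
In particular $y$ is of class $C^1$.

Consider an open interval contained in some $T_\sigma$. Since $J_\sigma=J$ on $L$, \eqref{hidden} shows that $J_\sigma^kX=J^kX$ for $k\le q-1$. By \eqref{uy},
\[
J_\sigma^qX=J^qX+(J_\sigma-J)y=X'
\]
on this interval. Repeated differentiation of \eqref{hidden} now gives $\Pi J_\sigma^kX=0$ whenever $q$ does not divide $k+1$. Since $\ell=\ell\circ\Pi$, for each $t$ in the interval and large $\zeta$ we have
\[
r(\zeta):=\ell\left((\zeta-J_\sigma)^{-1}X(t)\right)=\sum_{j\ge0}\ell(y^{(j)}(t))\,\zeta^{-(j+1)q}.
\]
The rational function $r$ vanishes at infinity and is invariant under rotation by $2\pi/q$. It has fewer than $2q$ poles, counted with multiplicity, and none at $0$ by \eqref{Js}. Therefore either $r=0$, or $r(\zeta)=b/(\zeta^q-\lambda^q)$ for a constant $b$ and an eigenvalue $\lambda$ of $J_\sigma$. In both cases
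\[
|\ell(y'(t))|\le\max_\sigma\|J_\sigma\|^q\,|\ell(y(t))|.
\]
The finitely many closed sets $T_\sigma$ cover $[t_0,\infty)$, so the union of their interiors is dense there. By continuity, the inequality holds for all $t\ge t_0$. Gronwall's inequality shows that $\ell(z)=\ell(y)$ vanishes either everywhere or nowhere on $[t_0,\infty)$. This proves (i).
\end{proof}

We return to the interval network. The symbol $\abs$ denotes the entrywise absolute value.

\begin{corollary}\label{cor1}
Suppose that $Q_M=\abs(H)+\abs(I-H-M)$ has spectral radius less than $1$ for every $M\in M_I$. Then the following hold for every $\alpha\in(0,1)$, $M\in M_I$ and $z_0\in\R^N$.
\begin{itemize}
\item[(a)] The trajectory $z$ of FIIPNN \eqref{net} is nonoscillatory. In particular, its mode is eventually constant.
\item[(b)] Each coordinate $z_i(t)$ is eventually constant or eventually strictly monotone.
\item[(c)] If $\widetilde z$ is a trajectory of the same order, with any initial value and any matrix $\widetilde M\in M_I$, then $\operatorname{sgn}(z_i(t)-\widetilde z_i(t))$ is eventually constant for each $i$.
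\end{itemize}
\end{corollary}

\begin{proof}
Write $Q=Q_M$, and take $\kappa<1$ above its spectral radius. With $\mathbf 1=(1,\dots,1)^\top$, the vectors $v=(\kappa-Q)^{-1}\mathbf 1$ and $w=(\kappa-Q^\top)^{-1}\mathbf 1$ are positive and satisfy $Qv\le\kappa v$ and $Q^\top w\le\kappa w$. Put $|x|^2=\sum_iw_ix_i^2/v_i$. The Cauchy--Schwarz inequality gives $(Qx)_i^2\le\kappa v_i\sum_jQ_{ij}x_j^2/v_j$, and hence $|Qx|\le\kappa|x|$.

The map $\phi(x)=Hx+P_K[Wx-c]$ satisfies $\abs(\phi(x)-\phi(x'))\le Q\abs(x-x')$. It is therefore a contraction for $|\cdot|$, and it has a fixed point $z^*$. Thus (C$_1$)--(C$_3$) hold with $\Omega=\R^N$, $J_0=-I$, $|\cdot|_*=|\cdot|$ and $\vartheta=\pi/2$. No order is resonant for this angle, so Theorem \ref{nonres} gives (a) and (b). For (c), apply the same theorem to the product system in $\R^{2N}$.
\end{proof}

\begin{remark}
Assumptions (A$_2$)--(A$_4$) of \cite{WLH} make the weighted column sums of $Q_M$ less than $1$ for all $M\in M_I$. Corollary \ref{cor1} therefore applies to every network covered by Theorems 3.1 and 3.2 of that paper.
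\end{remark}

\begin{corollary}
Let $f$ be piecewise affine. Suppose that
$\langle f(v)-f(v'),v-v'\rangle\le-\mu|v-v'|^2$ on $\R^N$ for some inner product and some $\mu>0$. Then every solution of \eqref{sys} is nonoscillatory, for every $\alpha\in(0,1)$.
\end{corollary}

\begin{proof}
Let $L_f$ be the Lipschitz constant of $f$. For large $b$, the map $I+f/b$ has Lipschitz constant at most $(1-2\mu/b+L_f^2/b^2)^{1/2}<1$. Its fixed point is a zero of $f$. Apply Theorem \ref{main} with $J_0=-bI$, $|\cdot|_*=|\cdot|/b$ and $\vartheta=\pi/2$.
\end{proof}

\begin{remark}
For $N\le3$, statement (iii) of Theorem \ref{main} holds for every $\alpha\in(0,1)$. Our results give no bound on the time at which the mode becomes constant. They also leave open what happens to convergent trajectories of systems that violate (C$_2$).
\end{remark}

\section{Examples}

The first example completes the proof of Theorem \ref{main}. The second shows that the final mode can depend on the order.

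\begin{example}\label{ex2}
Let $\alpha=1/q$ with $q\ge2$, let $\vartheta<\pi/q$, and take first $N=2q$. Choose $b\in(0,1]$ with $\pi-\arctan b>q\vartheta$. Define $J_0$ by
\[
(J_0z)_j=z_{j+1}\quad(j<2q),\qquad(J_0z)_{2q}=-(1+b^2)z_1-2z_{q+1}.
\]
Its eigenvalues satisfy $\lambda^q=-1\pm ib$, so they lie outside $S_\vartheta$. In the standard norm, $g=\sup_{\zeta\in S_\vartheta}\|(\zeta-J_0)^{-1}\|$ is therefore finite. Let $0<\eps<\min\{b^2,1/g\}$. With the standard basis vectors $e_j$, put
\[
H=I+J_0,\qquad M=-J_0-\eps e_{2q}e_1^\top,\qquad c=0,\qquad K=[-1,1]^{2q-1}\times[0,1].
\]
Then $f(z)=J_0z+P_{[0,1]}[\eps z_1]e_{2q}$. Assumptions (C$_1$) and (C$_2$) hold with $z^*=0$, $\Omega=\R^N$, $|\cdot|_*=g|\cdot|$ and $\kappa=g\eps$.

Let $b_+=\sqrt{b^2-\eps}$. Let $\psi$ be the function of period $\pi/b_++\pi/b$ given by
\[
\psi(t)=\begin{cases}b_+^{-1}\sin(b_+t),&0\le t\le\pi/b_+,\\-b^{-1}\sin(b(t-\pi/b_+)),&\pi/b_+\le t\le\pi/b_++\pi/b.\end{cases}
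\]
It solves $\psi''+b^2\psi=\eps\max\{\psi,0\}$. The function $x(t)=e^{-t}\psi(t)$ satisfies $|x(t)|\le te^{-t}<1$, and hence
\[
x''=-(1+b^2)x-2x'+P_{[0,1]}[\eps x],\qquad x(0)=0,\quad x'(0)=1.
\]
Put
\[
z_j=I^{1-(j-1)/q}x'\quad(1\le j\le q),\qquad z_{q+1}=x',\qquad z_{q+j}=I^{1-(j-1)/q}x''\quad(2\le j\le q).
\]
The semigroup property of fractional integrals gives $z=e_{q+1}+I^{1/q}f(z)$. So $z$ is a trajectory of \eqref{net}, and $z_1(t)=e^{-t}\psi(t)$. The lower bound of the last neuron is activated and released once in every period of $\psi$.

For $N>2q$, add uncoupled neurons with $H_{ii}=0$, $M_{ii}=1$, $c_i=0$ and box $[-1,1]$, and replace $J_0$ by $\operatorname{diag}(J_0,-I)$ before choosing $\eps$.
\end{example}

\begin{example}
Keep $H$, $K$, $c$ and $M^0$ from Example \ref{ex1}. Let $M_I$ consist of all $M$ with $|M_{ij}-M^0_{ij}|\le1/20$. The column sums of $Q_{M^0}$ are $3/4$, $1/2$ and $1/4$, so those of $Q_M$ are at most $9/10$. Corollary \ref{cor1} applies to the whole family.

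Take $M=M^0$ and $z_0=(1,-2,0)^\top$. The first two equations are linear, and Lemma \ref{ML}(b) gives
\[
z_1(t)=\frac{4}{5\,\Gamma(1-2\alpha)}\,t^{-2\alpha}-\frac{32}{25\,\Gamma(1-3\alpha)}\,t^{-3\alpha}+O(t^{-4\alpha}).
\]
The term of order $t^{-\alpha}$ is absent. For $\alpha=1/2$ the next term is absent too, and $z_1(t)\sim\frac{16}{25\sqrt\pi}t^{-3/2}$. The lower bound of the third neuron is thus eventually inactive for $0<\alpha\le1/2$ and eventually active for $1/2<\alpha<1$. For $\alpha=1$ we have $z_1(t)=e^{-t}(\cos\frac t2-2\sin\frac t2)$, and the bound switches for ever.
\end{example}

\end{document}
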